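# The Exact Savings of Activized Learning: Label Complexity and the Entropy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2012) showed that, on a VC class, every passive learning algorithm can be converted into an active one that needs a vanishing fraction of its labels. We ask what fraction is needed for an arbitrary concept space and distribution, when the target may be any classifier whose labeled samples are almost surely consistent with the class. The answer is exactly the Vapnik–Chervonenkis entropy rate. A three-batch meta-algorithm, with no knowledge of the distribution, comes arbitrarily close to this fraction for every passive algorithm. No smaller fraction is possible, even with membership queries and a known distribution. Near any given target, the optimal fraction is the exponential decay rate of the probabilities of its shatter cores.

## 1. Introduction and Background

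In many learning problems, unlabeled examples are cheap and labels are not. A passive learning algorithm pays for every label in a random sample, while an active learning algorithm chooses which labels to pay for. Hanneke (2012) proved that this choice is always valuable when the concept space has finite VC dimension. He constructed an *activizer*, a procedure that takes any passive algorithm and matches its accuracy with a vanishing fraction of its labels.

That theorem says that a certain ratio of label complexities is zero. For richer concept spaces, such as convex sets, the ratio need not be zero, and its value does not seem to have been studied. We consider three questions.

- For a given concept space and distribution, what fraction of the labels is needed to match an arbitrary passive algorithm?
- Which property of the target determines this fraction?
- Does it help to know the distribution, to use many rounds of requests, or to query points outside the pool?

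The first question is answered by a classical quantity. If the concept space typically labels $m$ random points in about $2^{\rho m}$ ways, then the fraction is $\rho$.

Since a label is one bit, this may look like a counting statement, but counting proves neither inequality. Intervals label $m$ points in only $O(m^2)$ ways, yet finding one positive example can take $m$ requests. In the other direction, the target stays fixed as $m$ grows, so a universally consistent predictor compresses its labels to $o(m)$ bits whatever the value of $\rho$.

### 1.1 Background

Balcan, Hanneke, and Vaughan (2010) showed that active learning asymptotically improves on passive learning for every VC class under a known distribution. Hanneke (2012) removed the dependence on the distribution. He replaced the disagreement test of Cohn, Atlas, and Ladner (1994) with a vote among random shatterable tuples, and analyzed the vote through the *shatter cores* of the target. Our upper bound builds directly on these two ideas. His analysis uses an order $\tilde d_f$ at which the core has probability zero, and he left open what happens in infinite VC dimension, where no such order need exist. Yang and Hanneke (2013) extended activizers to uniform classification noise. Shattering probabilities have also been used for prediction with abstention (Goel et al., 2023; Yu and Blanchard, 2026).

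Later work determined the minimax label complexities up to logarithmic factors (Hanneke and Yang, 2015), and the optimal universal rates of passive and active learning (Bousquet et al., 2021; Hanneke et al., 2024). The last of these papers obtains $o(1/n)$ error for every class without an infinite VCL tree. All such classes satisfy a uniform law of large numbers (Hanneke and Moran, 2026), and so have $\rho=0$. For the remaining classes, both protocols have arbitrarily slow universal rates, which does not say how they compare on a given problem.

The entropy rate is due to Vapnik and Chervonenkis (1971), who showed that it vanishes exactly when the uniform law of large numbers holds. When it is positive, there is a region of probability $\rho$ in which almost every sample is shattered (Vapnik, 1998, Chapter 3; see also Talagrand, 1987). We prove a version of this fact that also controls the labels outside the region.

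### 1.2 Summary of Contributions

- We prove that the optimal ratio of active to passive label complexity equals the entropy rate, for every concept space and distribution.
- We define the *shatter rate* of a target, and prove that it is the optimal ratio near that target.
- We give a meta-algorithm that adapts to the shatter rate, with no assumption on the VC dimension.
- We prove a matching lower bound, which holds even against passive algorithms with polynomial label complexity.
- We compute the ratio for planar convex sets under every distribution. It takes every value in $[0,1]$.

### 1.3 Outline of the Paper

Section 2 gives definitions and examples, and Section 3 introduces the shatter rate. Sections 4 and 5 state the upper and lower bounds, and Section 6 combines them. Section 7 lists open problems. The longer proofs are in the appendices.

## 2. Definitions and Notation

Let $\mathcal X$ be a standard Borel space. A classifier is a measurable map $\mathcal X\to\{-1,+1\}$, and the concept space $\mathbb C$ is a nonempty set of classifiers. We assume only that, for each $k$, the set of labeled $k$-tuples consistent with some member of $\mathbb C$ is universally measurable. For $V\subseteq\mathbb C$, let $\mathcal S^k(V)$ be the set of $k$-tuples shattered by $V$, and let $V[(x,y)]=\{h\in V:h(x)=y\}$. The empty tuple is shattered exactly when $V\ne\emptyset$.

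The examples $X_1,X_2,\ldots$ are independent with distribution $P$, and are labeled by a target $f$. Write $\mathcal Z_m$ for the first $m$ labeled examples and $\operatorname{er}(h)=P(h\ne f)$. The distance between two classifiers is the probability that they differ. An active algorithm $\mathcal A_a(n)$ sees the unlabeled sequence and requests at most $n$ labels. It achieves label complexity $\Lambda_a$ if $\mathbb E\operatorname{er}(\mathcal A_a(n))\le\varepsilon$ for all $n\ge\Lambda_a(\varepsilon,f,P)$. The label complexity $\Lambda_p$ of a passive algorithm is defined in the same way from $\mathcal A_p(\mathcal Z_n)$.

Following Hanneke (2012), we call $(f,P)$ *nontrivial* for $\Lambda_p$ if $\Lambda_p(\varepsilon,f,P)$ is finite and grows faster than every power of $\log(1/\varepsilon)$.

**Definition 1.** Let $F$ be a set of classifiers. A number $r$ is *achievable* on $(F,P)$ if, for every passive algorithm and every label complexity $\Lambda_p$ it achieves, some active algorithm achieves a label complexity $\Lambda_a$ with
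$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(c\varepsilon,f,P)}{\Lambda_p(\varepsilon,f,P)}\le r$$
for every $c>1$ and every $f\in F$ such that $(f,P)$ is nontrivial. The *activization ratio* $R(F,P)$ is the infimum of the achievable numbers. ⋄

We require every $c>1$ because a fixed loss in accuracy could hide a constant factor in the number of labels. Our lower bound holds however large $c$ is allowed to be.

**Definition 2.** Let $H_m$ be the expected base-2 logarithm of the number of labelings of $X_1,\ldots,X_m$ realized by $\mathbb C$. The *entropy rate* is
$$\rho(\mathbb C,P)=\lim_{m\to\infty}H_m/m=\inf_m H_m/m. \qquad ⋄$$

The limit equals the infimum by subadditivity. Let $V_m=\{h\in\mathbb C:h(X_i)=f(X_i)\text{ for all }i\le m\}$ be the version space.

**Definition 3.** A classifier $f$ is *realizable* if $V_m\ne\emptyset$ almost surely for every $m$. The set of realizable classifiers is $\mathbb T=\mathbb T(\mathbb C,P)$. ⋄

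These are the targets under which the data never refute the class. This notion of realizability is the one used by Alon et al. (2021). The set $\mathbb T$ contains $\mathbb C$ and its closure, and for a VC class it equals the closure. Section 6.2 discusses what changes if we insist on $f\in\mathbb C$.

### 2.1 Motivating Examples

**Example 1.** Divide $(0,1]$ into the blocks $(2^{-j},2^{1-j}]$ for $j\ge1$. Let $\mathbb C$ consist of the classifiers whose positive region meets each block in an interval, possibly empty. ⋄

This class shatters an infinite set, so its universal rates are arbitrarily slow. Under the uniform distribution and the all-negative target, points from distinct blocks remain shattered however many labels are observed. Thus $\tilde d_f=\infty$. We will nevertheless find that the class has a universal activizer.

**Example 2.** Let $\mathbb C$ consist of the Borel convex subsets of the plane. Let $P$ be a mixture of the uniform distribution on the unit circle, with weight $q$, and a Gaussian distribution, with weight $1-q$. ⋄

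The open unit disk together with any subset of the circle is convex, so labels on the circle cannot be inferred from the class. This suggests a ratio of $q$. To prove it, we must show that almost all other labels can be inferred without error. We must also show that choosing points on the circle need not help at all.

## 3. Beyond a Finite Order: The Shatter Rate

We first define the core of a target through the version space.

**Definition 4.** For $f\in\mathbb T$, let
$$\partial_*^kf=\{S\in\mathcal X^k:\ \mathbb P(V_m\text{ shatters }S)=1\text{ for all }m\},\qquad a_k(f)=P^k(\partial_*^kf).$$
The *shatter rate* of $f$ is $\rho_f=\lim_k a_k(f)^{1/k}=\inf_{k\ge1}a_k(f)^{1/k}$. ⋄

The limit equals the infimum because $a_{k+l}\le a_ka_l$. Hanneke's core $\partial^kf$ consists of the tuples shattered by every ball around $f$ in $\mathbb C$. It is contained in $\partial_*^kf$, since a classifier within distance $s$ of $f$ lies in $V_m$ with probability at least $1-ms$. For VC classes the two cores coincide, because $V_m$ shrinks to $f$.

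**Definition 5.** A measurable set $A$ is *free for $f$* if almost surely, for every $m$, the class $\mathbb C$ realizes every labeling of $X_1,\ldots,X_m$ that agrees with $f$ at the points outside $A$. ⋄

In this case, every classifier that agrees with $f$ outside $A$ is realizable. A free set contains no atom of $P$, since two copies of a point cannot receive different labels. The following result is proved in Appendix A.

**Theorem 6.** For every $\mathbb C$ and $P$:

(a) for each $f\in\mathbb T$, $\rho_f$ is the largest probability of a set that is free for $f$;

(b) $\rho(\mathbb C,P)=\max_{f\in\mathbb T}\rho_f$;

(c) the map $f\mapsto\rho_f$ is upper semicontinuous on $\mathbb T$. ⋄

In Example 1, no three points of one block are shattered. A free set therefore meets each block in a null set, and $\rho(\mathbb C,P)=0$ for every $P$.

## 4. An Activizer for Arbitrary Concept Spaces

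### 4.1 The Meta-Algorithm

We construct a partial classifier that is correct wherever it predicts, and abstains with probability close to $\rho_f$. We then label a large sample, paying only for the abstentions, and give it to the passive algorithm. There may be no best order of shattering, so we fix a desired abstention level $\eta$ and let the data choose the order.

Fix $\gamma\in(0,1/20]$, and put $\beta=\gamma/4$ and $N=\lceil\ln\ln(n+2)\rceil$. Given unlabeled tuples $S_1,\ldots,S_n\in\mathcal X^N$, let $S_i^k$ consist of the first $k$ entries of $S_i$, and define
$$\hat s_k(V)=\tfrac1n\,\big|\{i:V\text{ shatters }S_i^k\}\big|.$$

For a version space $V$ and a level $\eta>0$, let $k$ be the least integer in $\{0,\ldots,N-1\}$ with $\hat s_{k+1}(V)\le\eta^{k+1}$. Say that the label $y$ is *excluded* at $x$ if
$$\hat s_k(V[(x,y)])<(1-\beta)\,\hat s_k(V).$$
If exactly one label is excluded at $x$, the partial classifier $g_\eta$ predicts the other. Otherwise it abstains. If no such $k$ exists, it abstains everywhere.

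> **Meta-Algorithm A**
>
> Input: passive algorithm $\mathcal A_p$, label budget $n$. Each step uses fresh examples.
>
> 0. Request the labels of $\lfloor\gamma n\rfloor$ examples, and let $V$ be the resulting version space.
> 1. Draw the unlabeled tuples $S_1,\ldots,S_n$.
> 2. Let $\eta_0=\max\{1/n,\ (1+\gamma)\min_{1\le k\le N}\hat s_k(V)^{1/k}\}$ and $b_0=\lfloor(1-3\gamma)n\rfloor$. For $1\le j\le N$, let $\eta_j=2^{-j}$ and $b_j=\lfloor\gamma n/(2j^2)\rfloor$.
> 3. For $0\le j\le N$, take $\ell_j=\lfloor b_j/((1+\gamma)^2\eta_j)\rfloor$ examples and label them by $g_{\eta_j}$. Request the labels of the abstentions, up to a limit of $b_j$, and label any further ones $+1$. Run $\mathcal A_p$ on this sample to obtain $h_j$.
> 4. Let $t=\lfloor\gamma n/(N+1)^2\rfloor$. For each pair $j<j'$, scan $4^n$ examples and request the labels of the first $t$ on which $h_j$ and $h_{j'}$ disagree. Skip the pair if there are fewer than $t$.
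> 5. Return an $h_j$ whose largest number of mistakes in any of its comparisons (zero if it has none) is smallest.

The procedure makes at most $n$ requests, in three batches. Level $0$ receives almost the whole budget and gives the sharp constant when $\rho_f>0$. The other levels handle the case $\rho_f=0$. Steps 4 and 5 are a variant of the selection routine of Balcan et al. (2010) and Hanneke (2012).

### 4.2 General Results

**Theorem 7.** Let $f\in\mathbb T(\mathbb C,P)$, and let $r>0$ satisfy $r\ge(1+10\gamma)\rho_f$. For all sufficiently large $n$ and every passive algorithm $\mathcal A_p$, the output $\hat h_n$ of Meta-Algorithm A satisfies
$$\mathbb E\operatorname{er}(\hat h_n)\le(1+9n^{-1/5})\sup_{m\ge n/r}\mathbb E\operatorname{er}(\mathcal A_p(\mathcal Z_m))+e^{-\sqrt n}.\tag{1}$$
Consequently, if $(f,P)$ is nontrivial for $\Lambda_p$, the least label complexity $\Lambda_a$ of the resulting active algorithm satisfies
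$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(c\varepsilon,f,P)}{\Lambda_p(\varepsilon,f,P)}\le(1+10\gamma)\rho_f\qquad\text{for every }c>1. \qquad ⋄$$

The proof is in Appendix B. The choice of $k$ does two things. It keeps $\hat s_k(V)$ bounded away from zero, so that nearly all the shattered tuples lie in the core, and such tuples survive the addition of a correct label. It also ensures $\hat s_{k+1}(V)\le\eta\,\hat s_k(V)$, so that few points can extend most of those tuples.

## 5. A Matching Lower Bound

It is not enough to show that labels in a free set cannot be inferred, since an active algorithm may ignore the passive one and learn in some other way. We need a learning problem in which chosen labels are no more informative than random ones. We obtain it by random coding (Shannon, 1948). We repeat the construction at widely separated scales so that one target is hard infinitely often, as in the lower bounds of Antos and Lugosi (1998).

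**Theorem 8.** Let $A$ be a measurable set containing no atom of $P$, with $q=P(A)>0$. Let $f_0$ be any classifier, and let $\alpha\in(0,1)$ and $s>0$. There is a family $F$ of classifiers, each equal to $f_0$ outside $A$ and within distance $s$ of $f_0$, together with a prior on $F$, a passive algorithm $\mathcal A_p$, and increasing sequences $m_i,n_i$ with $n_i/m_i\to q$, such that:

(a) For every $f\in F$, $\mathbb E\operatorname{er}(\mathcal A_p(\mathcal Z_m))$ is at most $(1+o(1))m^{-\alpha}$, and is at most $2/m_i$ whenever $m\ge m_i$.

(b) For every active algorithm $\mathcal A_a$, even one that knows $P$ and may query any point of $\mathcal X$, almost every $f\in F$ satisfies $\mathbb E\operatorname{er}(\mathcal A_a(n_i))\ge(1-o(1))m_i^{-\alpha}$. ⋄

The proof is in Appendix C. To express the result in label complexities, put $m_0=1$. By (a), $\mathcal A_p$ achieves $\Lambda_p(\varepsilon,f,P)=m_i$ for $2/m_i\le\varepsilon<2/m_{i-1}$. This is at least $2/\varepsilon$, and hence nontrivial. For any constant $c$, part (b) gives $\Lambda_a(2c/m_i,f,P)>n_i$ for large $i$. So almost every $f\in F$ satisfies
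$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(c\varepsilon,f,P)}{\Lambda_p(\varepsilon,f,P)}\ge q\qquad\text{for every }c\ge1.\tag{2}$$

The constant is also sharp for power laws. The same passive algorithm achieves label complexity $(1+o(1))\varepsilon^{-1/\alpha}$, while (b) forces $\limsup_{\varepsilon\to0}\varepsilon^{1/\alpha}\Lambda_a(\varepsilon,f,P)\ge q$.

## 6. The Exact Magnitude of the Savings

### 6.1 The Main Result

**Theorem 9.** For every concept space $\mathbb C$ and distribution $P$,
$$R(\mathbb T,P)=\rho(\mathbb C,P).$$
Moreover, for every $f\in\mathbb T$,
$$\lim_{s\to0}R\big(\{g\in\mathbb T:P(g\ne f)\le s\},P\big)=\rho_f. \qquad ⋄$$

**Proof.** Since $\gamma$ is arbitrary, Theorem 7 gives $R(F,P)\le\sup_{g\in F}\rho_g$ for every $F\subseteq\mathbb T$. Both upper bounds then follow from Theorem 6(b) and (c).

If $\rho_f>0$, apply Theorem 8 with $f_0=f$ and a free set of probability $\rho_f$. The resulting family lies in $\mathbb T$, so (2) gives the local lower bound. Taking $f$ to maximize $\rho_f$ gives the global one. ∎

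**Corollary 10.** The number $0$ is achievable on $(\mathbb T,P)$ if and only if $\rho(\mathbb C,P)=0$. Meta-Algorithm A achieves it for all such $P$ at once. ⋄

**Proof.** Combine Theorems 6(b), 7, and 9. ∎

So an unbounded improvement is possible under the same condition as the uniform law of large numbers. Hanneke's universal activizer theorem is the case $H_m=O(\log m)$. Example 1 is also covered.

**Corollary 11.** Let $\mathbb C$ be the class of Borel convex subsets of the plane. Let $P$ be any distribution, and let $P_c$ be the measure obtained by deleting its atoms. Then
$$R(\mathbb C,P)=\rho(\mathbb C,P)=\max_KP_c(\operatorname{ext}K),$$
where $K$ ranges over closed convex sets and $\operatorname{ext}K$ is the set of extreme points of $K$. ⋄

**Proof.** Deleting any set of extreme points from $K$ leaves a convex set. Applying (2) with $f_0=K$, and with $A$ the set of extreme points that are not atoms, gives $P_c(\operatorname{ext}K)\le R(\mathbb C,P)$. Also $R(\mathbb C,P)\le\rho(\mathbb C,P)$ by Theorem 9.

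Now suppose $\rho(\mathbb C,P)>0$, and let $A$ be a free set of that probability. Let $K$ be the closed convex hull of the support of $P|_A$. Three collinear points are not shattered, so $P|_A$ gives no mass to any line. In particular, it gives none to the countably many edges of $K$.

A support point in the interior of $K$ would be interior to the convex hull of finitely many support points. This condition is open, so a random tuple from $A$ would have positive probability of not being shattered. Hence $P|_A$ is concentrated on $\operatorname{ext}K$, and $\rho(\mathbb C,P)\le P_c(\operatorname{ext}K)$. ∎

In Example 2, the ratio is therefore exactly $q$. Hanneke (2012, Section 7) singled out $P^k(\partial^kf)\to0$ as a favorable condition in infinite VC dimension. For $0<q<1$, Example 2 satisfies it at every target, yet some passive algorithms cannot be activized. What matters is the limit of the $k$-th roots.

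### 6.2 Limitations

The upper bound holds for every $f\in\mathbb C$. The lower bound may use realizable targets outside $\mathbb C$, and in general it must. For example, let $\mathbb C$ consist of the coordinate functions on $\{-1,+1\}^{\mathbb N}$, under the uniform distribution. The entropy rate is $1$, but returning the first consistent coordinate learns each $f\in\mathbb C$ with $O(\log(1/\varepsilon))$ labels.

However, no better bound on $R(\mathbb C,P)$ can be read from the labelings of random samples. Choose $f$ with a free set $A$ of probability $\rho(\mathbb C,P)$, and add to $\mathbb C$ all classifiers equal to $f$ outside $A$. The enlarged class $\mathbb C'$ almost surely realizes the same labelings as $\mathbb C$ on every sample, and $R(\mathbb C',P)=\rho(\mathbb C,P)$.

Finally, the results are asymptotic. The budget from which (1) holds depends on the target and the distribution.

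## 7. Open Problems

- When the entropy rate is positive, is the infimum in Definition 1 attained? Meta-Algorithm A loses a factor of $1+10\gamma$.
- Is there a comparably simple formula when the targets are restricted to the closure of $\mathbb C$?
- What is the ratio for more than two labels? One request can then reveal more than one bit, so the probability of a free region and its entropy no longer agree.

## Appendix A. Proofs Related to Section 3: The Shatter Rate

**Lemma 12.** Let $f\in\mathbb T$ and $k\ge0$. Then $a_k(f)=\inf_m\mathbb E\,P^k(\mathcal S^k(V_m))$. For every $\xi>0$, there is $c>0$ such that, for all $m$,
$$\mathbb P\big(P^k(\mathcal S^k(V_m)\setminus\partial_*^kf)>\xi\big)\le2e^{-cm}. \qquad ⋄$$

**Proof.** For fixed $S$, the event that every $V_m$ shatters $S$ is invariant under finite permutations of the examples. By the Hewitt–Savage law, it has probability $0$ or $1$. Hence $\mathbb P(V_m\text{ shatters }S)$ decreases to $0$ for each $S\notin\partial_*^kf$. Integrating over $S$ gives the first claim, and shows that $\mathbb E\,P^k(\mathcal S^k(V_m)\setminus\partial_*^kf)\to0$.

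Choose $m'$ for which the displayed probability is at most $1/2$. The set $V_m$ is contained in the version space of each of $\lfloor m/m'\rfloor$ independent blocks of $m'$ examples. So the probability for $V_m$ is at most $2^{-\lfloor m/m'\rfloor}$. ∎

**Lemma 13.** A set $A$ is free for $f\in\mathbb T$ if and only if $P^k(A^k\setminus\partial_*^kf)=0$ for all $k$. ⋄

**Proof.** If $A$ is free, apply the definition to the sample $(S,X_1,\ldots,X_m)$ with $S\sim P^k$. By Fubini's theorem, almost every $S\in A^k$ is almost surely shattered by every $V_m$.

Conversely, fix $I\subseteq\{1,\ldots,m\}$. Almost surely, if $(X_i)_{i\in I}\in A^{|I|}$, then this tuple lies in the core and is shattered by the version space of the other examples. A union bound over $I$ shows that $A$ is free. ∎

The next lemma is a standard type of argument from the theory of mean-field limits. We write $D$ for relative entropy in nats.

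**Lemma 14.** Let $Q$ be a probability measure on a standard Borel space $Z$. Let $G_k\subseteq Z^k$, $k\ge1$, be universally measurable sets such that deleting entries from a member of one gives a member of another. Suppose that for each $n$ there is an exchangeable distribution $\nu_n$ on $G_n$ with $D(\nu_n\|Q^n)\le bn$. Then there is a distribution $\nu$ on $Z$ with $D(\nu\|Q)\le b$ and $\nu^k(G_k)=1$ for all $k$.

If $Z=\mathcal X\times\{-1,+1\}$ and each $\nu_n$ has marginal $P^n$ on $\mathcal X^n$, then $\nu$ can be chosen with marginal $P$. ⋄

**Proof.** Relative entropy with respect to a product measure is superadditive. So the $k$-dimensional marginal of $\nu_n$ has relative entropy at most $bn/\lfloor n/k\rfloor$, and for fixed $k$ these marginals have uniformly integrable densities.

By the Dunford–Pettis theorem and a diagonal argument, along a subsequence they converge weakly in $L^1(Q^k)$ for every $k$. The limits $\bar\nu_k$ are consistent and exchangeable, and satisfy $\bar\nu_k(G_k)=1$. Lower semicontinuity gives $D(\bar\nu_k\|Q^k)\le bk$.

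By de Finetti's theorem, $\bar\nu_k=\mathbb E[\mu^k]$ for a random probability measure $\mu$. Almost surely $\mu^k(G_k)=1$ for all $k$. Under the additional hypothesis, the law of large numbers shows that $\mu$ almost surely has marginal $P$. It remains to show $\mathbb E\,D(\mu\|Q)\le b$, since we may then take $\nu$ to be a realization of $\mu$.

Let $\pi$ be a partition of $Z$ into $J$ cells, and let $D_\pi$ denote relative entropy computed on these cells. Let $\hat\mu_k$ be the empirical measure of $k$ points. Under $Q^k$ there are at most $(k+1)^J$ vectors of cell counts, and each has probability at most $\exp(-kD_\pi(\hat\mu_k\|Q))$. Thus $\mathbb E_{Q^k}\exp(kD_\pi(\hat\mu_k\|Q))\le(k+1)^J$. The Donsker–Varadhan inequality gives
$$k\,\mathbb E_{\bar\nu_k}D_\pi(\hat\mu_k\|Q)\le bk+J\ln(k+1).$$
The cell frequencies converge almost surely to their $\mu$-probabilities, so Fatou's lemma yields $\mathbb E\,D_\pi(\mu\|Q)\le b$. Refine $\pi$ along a generating sequence and apply monotone convergence. ∎

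**Proof of Theorem 6.** (a) If $A$ is free, Lemma 13 gives $a_k(f)\ge P(A)^k$, so $\rho_f\ge P(A)$. If $\rho_f=0$, the empty set attains this bound.

Otherwise, apply Lemma 14 with $Q=P$, $G_k=\partial_*^kf$, and $\nu_n=P^n(\cdot\mid G_n)$. Here $D(\nu_n\|P^n)=\ln(1/a_n(f))\le n\ln(1/\rho_f)$. Let $A$ be the set where the resulting $\nu$ has positive density. It is free by Lemma 13, and Jensen's inequality gives
$$\ln(1/P(A))\le D(\nu\|P)\le\ln(1/\rho_f).$$

(b) A free set $A$ gives $H_m\ge mP(A)$, so $\rho_f\le\rho:=\rho(\mathbb C,P)$ for every $f\in\mathbb T$.

For the converse, let $Q$ be the product of $P$ with a uniform label, and let $G_k$ be the set of labeled tuples consistent with $\mathbb C$. Let $\nu_n$ draw $n$ points from $P$ and then a uniformly random labeling among those realized by $\mathbb C$. Then
$$D(\nu_n\|Q^n)=(n-H_n)\ln2\le n(1-\rho)\ln2.$$
Lemma 14 provides $\nu$ with marginal $P$. Put $p(x)=\nu(+1\mid x)$. The bound $D(\nu\|Q)\le(1-\rho)\ln2$ says that the binary entropy of $p(X)$, in bits, has mean at least $\rho$. So $A=\{0<p<1\}$ has $P(A)\ge\rho$.

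Let $f=+1$ where $p>0$, and $f=-1$ elsewhere. Every labeling of a sample that agrees with $f$ outside $A$ has positive conditional probability under $\nu^k$. Since $\nu^k(G_k)=1$, the set $A$ is free for $f$. Hence $f\in\mathbb T$ and $\rho_f\ge\rho$.

(c) Replacing $f$ by $g$ changes $\mathbb E\,P^k(\mathcal S^k(V_m))$ by at most $mP(f\ne g)$. By Lemma 12, $\rho_f$ is therefore an infimum of continuous functions of $f$. ∎

## Appendix B. Proofs Related to Section 4: The Upper Bound

Fix $\mathbb C$, $P$, $f\in\mathbb T$, and $\gamma$. Say that an event is *overwhelmingly likely* if it fails with probability $o(e^{-\sqrt n})$, uniformly over passive algorithms.

**Lemma 15.** Fix $\eta_*>\rho_f$. It is overwhelmingly likely that $\min_{1\le k\le N}\hat s_k(V)^{1/k}\le\eta_*$ and that, simultaneously for all $\eta\ge\eta_*$,
$$P(g_\eta\text{ predicts }{-f})=0\qquad\text{and}\qquad P(g_\eta\text{ abstains})\le(1+\gamma)\eta. \qquad ⋄$$

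**Proof.** Choose $K\ge1$ with $a_K(f)<\eta_*^K$. Choose $\xi>0$ such that $a_K(f)+2\xi\le\eta_*^K$ and $\xi\le\beta\min\{1,\eta_*\}^K$. Take $n$ large enough that $N\ge K$.

Let $\hat a_k$ be the fraction of the tuples $S_i^k$ in $\partial_*^kf$, and let $\hat e_k$ be the fraction in $\mathcal S^k(V)\setminus\partial_*^kf$. The tuples are independent of $V$. By the definition of the core and Fubini's theorem, almost surely
$$\hat s_k(V)=\hat a_k+\hat e_k,\qquad\hat s_k(V[(x,f(x))])\ge\hat a_k\ \text{ for almost every }x.\tag{3}$$

Put $u_k=\frac1n\sum_iP(x:V\text{ shatters }(S_i^k,x))$. Given $V$, both $u_k$ and $\hat s_{k+1}(V)$ are averages of $n$ independent $[0,1]$-valued variables with the same mean. By Lemma 12, applied with $\xi/2$, and Hoeffding's inequality, the following hold except with probability $e^{-\Omega(n)}$:
$$\hat e_k\le\xi\ \ (k\le K),\qquad\hat a_K\le a_K(f)+\xi,\qquad u_k\le\hat s_{k+1}(V)+\xi\ \ (k<K).$$
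On this event $\hat s_K(V)\le\eta_*^K$, which proves the first claim.

Now let $\eta\ge\eta_*$. The order $k$ used by $g_\eta$ exists and is less than $K$. By its minimality, and since $\hat s_0(V)=1$,
$$\hat s_k(V)\ge\eta^k,\qquad\hat s_{k+1}(V)\le\eta^{k+1}.$$
Since $\hat e_k\le\xi\le\beta\eta^k\le\beta\hat s_k(V)$, (3) shows that $f(x)$ is almost never excluded. So $g_\eta$ is correct almost everywhere that it predicts.

It also follows that, at almost every abstention $x$, neither label is excluded. Each of $V[(x,+1)]$ and $V[(x,-1)]$ then shatters at least a $1-\beta$ fraction of the tuples $S_i^k$ shattered by $V$. So $V$ shatters $(S_i^k,x)$ for at least $(1-2\beta)n\hat s_k(V)$ indices $i$. By Markov's inequality,
$$P(g_\eta\text{ abstains})\le\frac{u_k}{(1-2\beta)\hat s_k(V)}\le\frac{(1+\beta)\eta^{k+1}}{(1-2\beta)\eta^k}\le(1+\gamma)\eta. \qquad ∎$$

**Lemma 16.** It is overwhelmingly likely that $\operatorname{er}(\hat h_n)\le(1+9n^{-1/5})\min_j\operatorname{er}(h_j)+2^{-n}$. ⋄

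**Proof.** Condition on $h_0,\ldots,h_N$, let $h^*$ be the best of them, and put $\tau=n^{-1/5}$. By Chernoff and Hoeffding bounds, two events are overwhelmingly likely. First, no pair at distance at least $2^{-n}$ is skipped. Second, in every comparison, the observed fraction of mistakes is within $\tau$ of the conditional error rate on the region of disagreement.

If $\hat h_n$ was not compared with $h^*$, their errors differ by at most $2^{-n}$. Suppose they were compared. The conditional error rates of $h^*$ are at most $1/2$, so its observed fractions are at most $1/2+\tau$. By Step 5, so are those of $\hat h_n$. The conditional error rate of $\hat h_n$ against $h^*$ is therefore at most $1/2+2\tau$. Hence $\operatorname{er}(\hat h_n)\le\frac{1+4\tau}{1-4\tau}\operatorname{er}(h^*)$, and this factor is at most $1+9\tau$ for large $n$. ∎

**Proof of Theorem 7.** We first find a fixed index $j$ for which it is overwhelmingly likely that $\ell_j\ge n/r$ and that $g_{\eta_j}$ satisfies the conclusions of Lemma 15.

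If $\rho_f=0$, choose $j\ge1$ with $\gamma2^j/(2j^2(1+\gamma)^2)>1/r$, and apply Lemma 15 with $\eta_*=2^{-j}$.

If $\rho_f>0$, take $j=0$ and $\eta_*=(1+\gamma/2)\rho_f$. For $k\le N$ we have $a_k(f)\ge\rho_f^k\ge(\ln n)^{-O(1)}$. By (3) and a Chernoff bound for $\hat a_k$, it is overwhelmingly likely that $\hat s_k(V)\ge(1-\beta)\rho_f^k$ for all $k\le N$. Together with Lemma 15, this gives, for large $n$,
$$\eta_*\le(1+\gamma)(1-\beta)\rho_f\le\eta_0\le(1+\gamma)^2\rho_f.$$
Since $(1+\gamma)^4<(1-3\gamma)(1+10\gamma)$, we obtain $\ell_0\ge n/r$ for large $n$.

In both cases, condition on an outcome of Steps 0–2 with these properties. The number of abstentions in sample $j$ is binomial with mean at most $b_j/(1+\gamma)$. It exceeds $b_j$ with probability at most $e^{-\gamma^2b_j/6}$. When it does not, every label in the sample is correct.

Let $\mathcal L^*$ be sample $j$ with its true labels. Given Steps 0–2, it is distributed as $\mathcal Z_{\ell_j}$. By Lemma 16, for large $n$,
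$$\mathbb E\operatorname{er}(\hat h_n)\le(1+9n^{-1/5})\,\mathbb E\big[\mathbf 1\{\ell_j\ge n/r\}\operatorname{er}(\mathcal A_p(\mathcal L^*))\big]+e^{-\sqrt n},$$
which implies (1).

Finally, let $(f,P)$ be nontrivial and $n\ge r\Lambda_p(\varepsilon,f,P)$. Then $n\to\infty$ and $e^{-\sqrt n}=o(\varepsilon)$ as $\varepsilon\to0$, so the right side of (1) is at most $(1+o(1))\varepsilon$. Hence $\Lambda_a(c\varepsilon,f,P)\le\lceil r\Lambda_p(\varepsilon,f,P)\rceil$ for each $c>1$ and all small $\varepsilon$. Take the infimum over $r$. ∎

## Appendix C. Proofs Related to Section 5: The Lower Bound

The first step is a sparse code on which $(1+\zeta)n$ random observations succeed, while $n$ chosen observations fail.

**Lemma 17.** Fix $\alpha,\zeta\in(0,1)$. For all sufficiently large $n$, and every $\delta$ with $n^{-\alpha}/4\le\delta\le\zeta/2$, there are $L$, $M$, and words $w_1,\ldots,w_M\in\{0,1\}^L$ such that:

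(a) Each word has at most $(1+\zeta)\delta L$ ones, and any two differ in at least $2(1-\zeta)\delta L$ coordinates.

(b) For each $t$, with probability at least $1-n^{-7}$, no other word agrees with $w_t$ at $\lceil(1+\zeta)n\rceil$ independent uniform coordinates.

(c) If $T$ is uniform on $\{1,\ldots,M\}$, any procedure that adaptively reads at most $n$ bits of $w_T$ outputs $T$ with probability at most $\zeta$. ⋄

**Proof.** Put $p_1=\delta$, $p_0=1-\delta$, and $H=-p_0\ln p_0-p_1\ln p_1$. Then $\delta\le H\le1$, so $nH\ge n^{1-\alpha}/4$. Set
$$\tau=\zeta/5,\qquad L=n^6,\qquad M=\lceil e^{(1+2\tau)nH}\rceil.$$
For a binary string $y$ of length $\ell$, write $p(y)=\prod_ip_{y_i}$. Call $y$ *typical* if
$$e^{-(1+\tau)\ell H}\le p(y)\le e^{-(1-\tau)\ell H}.$$
This holds whenever its numbers of zeros and ones are within factors $1\pm\tau$ of $\ell p_0$ and $\ell p_1$. By Chernoff bounds, a string of $\ell\ge n$ independent bits, each equal to $b$ with probability $(1\pm1/n)p_b$, is typical except with probability $e^{-\Omega(n\delta)}$.

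Draw all bits of all words independently, each equal to $1$ with probability $\delta$. For large $n$, the following hold together with positive probability.

(i) For all $t\ne t'$ and bits $a,b$, the number of coordinates where $(w_t,w_{t'})=(a,b)$ is $(1\pm1/n)Lp_ap_b$.

(ii) For every sequence of $n$ distinct coordinates and every typical $y\in\{0,1\}^n$, at least $(1-\tau)Mp(y)$ words equal $y$ on those coordinates.

Indeed, (i) consists of $e^{O(n)}$ conditions, each failing with probability at most $2e^{-n^2/48}$. Property (ii) consists of at most $(2L)^n$ conditions, each failing with probability at most $\exp(-\tau^2e^{\tau nH}/2)$. Fix words satisfying both properties. Part (a) follows from (i).

For (b), let $y$ be the string observed from $w_t$. By (i), it is typical except with probability $e^{-\Omega(n\delta)}$. Given $y$, another fixed word agrees with it with probability at most
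$$\Big(\frac{1+1/n}{1-1/n}\Big)^{\lceil(1+\zeta)n\rceil}p(y)=O(p(y)).$$
For typical $y$, a union bound over the other words gives $O(Me^{-(1-\tau)(1+\zeta)nH})=O(e^{-\tau nH})$. Both failure probabilities are $o(n^{-7})$.

For (c), we may assume that the procedure is deterministic and reads exactly $n$ distinct coordinates. Each string of answers determines the coordinates read. By (ii), the number of words producing a typical string of answers is at least
$$(1-\tau)M\sum_{y\text{ typical}}p(y)\ge(1-2\tau)M.$$
There are at most $e^{(1+\tau)nH}\le\tau M$ typical strings, and each leads to a correct output for at most one word. So the success probability is at most $3\tau<\zeta$. ∎

**Proof of Theorem 8.** *The targets.* Let $\zeta_i=2^{-i}$ and $m_0=1$. We choose $n_1<n_2<\cdots$ successively, each sufficiently large given the earlier levels, and set
$$m_i=\lceil(1+2\zeta_i)n_i/q\rceil,\qquad\delta_i=m_i^{-\alpha}/q.$$
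For large $n_i$, Lemma 17 applies to $(n_i,\delta_i,\zeta_i)$ and gives $M_i$ words of length $L_i$. Divide $A$ into $L_i$ parts of equal probability. Let $B_{i,t}$ be the union of the parts where the $t$-th word equals $1$. Then
$$P(B_{i,t})\le(1+\zeta_i)m_i^{-\alpha},\qquad P(B_{i,t}\triangle B_{i,t'})\ge2(1-\zeta_i)m_i^{-\alpha}\quad(t\ne t').\tag{4}$$

We also require $(1+\zeta_i)m_i^{-\alpha}\le2^{-i}\min\{s,m_{i-1}^{-8}\}$. The tails $\sigma_i=\sum_{j>i}(1+\zeta_j)m_j^{-\alpha}$ then satisfy
$$\sigma_0\le s,\qquad\sigma_i\le m_i^{-8},\qquad\sigma_i=(1+o(1))m_{i+1}^{-\alpha}.$$

For a sequence $\mathbf t=(t_1,t_2,\ldots)$, let $f_{\mathbf t}$ be $f_0$ with its label reversed at the points that lie in a finite odd number of the sets $B_{i,t_i}$. Almost every point lies in only finitely many of these sets. Define $f_{t_1,\ldots,t_i}$ in the same way from the first $i$ levels. Let $F$ consist of all the $f_{\mathbf t}$, with the prior that makes the $t_i$ independent and uniform.

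*Part (a).* From $m_i$ labeled examples, we recover $(t_1,\ldots,t_i)$ in two steps. First choose the prefix of length $i-1$ whose classifier makes the fewest mistakes. Then extend it by an index that makes the classifier consistent with the sample, if there is one. This succeeds unless one of four events occurs.

1. *A wrong prefix is chosen.* For $i\ge2$, the true prefix has error at most $\sigma_{i-1}\le m_{i-1}^{-\alpha}/8$. By (4), a prefix that is first wrong at level $j<i$ has error at least $m_j^{-\alpha}-2\sigma_j\ge3m_{i-1}^{-\alpha}/4$. This gap and the number of prefixes are fixed before $n_i$ is chosen. By Hoeffding's inequality, the event has probability $e^{-\Omega(n_i)}$.
2. *Some example lies in $B_{j,t_j}$ for some $j>i$.* This has probability at most $m_i\sigma_i\le m_i^{-7}$.
3. *Fewer than $\lceil(1+\zeta_i)n_i\rceil$ examples lie in $A$.* This has probability $e^{-\Omega(n_i)}$.
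4. *There are that many examples in $A$, but they do not separate $B_{i,t_i}$ from every other $B_{i,t}$.* By Lemma 17(b), this has probability at most $n_i^{-7}$.

For $n_i$ large enough, the total failure probability is at most $m_i^{-6}$.

Given $m$ examples with $m_i\le m<m_{i+1}$, the algorithm $\mathcal A_p$ runs this decoder on $b=\lfloor m/m_i\rfloor$ disjoint blocks. It returns the classifier of the most frequent result. For $m<m_1$, it returns $f_0$. The probability that at least half of the blocks fail is at most
$$2^bm_i^{-3b}\le m_i^{-2b}\le1/m.$$
Therefore $\mathbb E\operatorname{er}(\mathcal A_p(\mathcal Z_m))\le1/m+\sigma_i$, which gives both bounds in (a).

*Part (b).* Fix $i$. Condition on all $t_j$ with $j\ne i$, on the unlabeled examples, and on the internal randomness of $\mathcal A_a$. The label of any point of $\mathcal X$ is then determined by at most one bit of the word indexed by $t_i$.

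By (4), the possible targets are at mutual distance at least $2(1-\zeta_i)m_i^{-\alpha}$. So an output with error below $(1-\zeta_i)m_i^{-\alpha}$ identifies $t_i$. Lemma 17(c) gives
$$\mathbb P\big(\operatorname{er}(\mathcal A_a(n_i))<(1-\zeta_i)m_i^{-\alpha}\big)\le2^{-i},$$
where the probability includes the draw of the target.

These bounds are summable. Hence, for almost every target, the conditional probabilities of these events tend to zero. For each such target, $\mathbb E\operatorname{er}(\mathcal A_a(n_i))\ge(1-o(1))m_i^{-\alpha}$. ∎
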